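# Optimal checkpointing beyond chains: how to reach the minimum time on graphs of bounded treewidth with slightly more memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a polynomial-time checkpointing algorithm for all computations of bounded treewidth, with arbitrary tensor sizes and operation times. Suppose that there are $n$ operations and that the largest tensor has size $W$. For any fixed $\varepsilon,\delta>0$, the algorithm returns a schedule that uses memory $(1+\varepsilon)M+n^\delta W$ and is at least as fast as every schedule that uses memory $M$. The competing schedules are unrestricted: they may reorder operations, discard checkpoints early and recompute any number of times. The model also covers taping, reversible layers and synchronous offloading.

We also show that both memory terms are necessary in this model. Removing $\varepsilon$ is NP-hard, and under the Exponential Time Hypothesis $n^\delta$ cannot be lowered to $n^{o(1/\log\log n)}$. For back-propagation through networks with boundedly many live activations, memory $(2+\varepsilon)M+O(W\log n)$ suffices in quasi-polynomial time.

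## 1 Introduction

Back-propagation needs the activations of the forward phase long after they have been computed, and they often do not fit on the device. Checkpointing, also called rematerialization, deletes some of them and computes them again later. The associated optimization problem is to find the fastest sequence of computations and deletions that respects a memory limit $M$.

Efficient methods with optimality guarantees concern chains and a few close relatives. Beaumont, Eyraud-Dubois, Herrmann, Joly and Shilova [4] treat a network as a chain of heterogeneous modules, each of which keeps either all of its internal values or none. They compute the best *memory persistent* schedule, in which a checkpoint stays in memory until its backward step, and they show that this schedule need not be optimal. Their work leads to the following question. Can an efficient algorithm compete with the true optimum, which may look inside the modules, ignore persistency, and combine recomputation with other ways of saving memory?

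Our main contribution is a positive answer for computations of bounded treewidth, given slightly more memory. This class contains residual networks, Transformers, U-Nets and binary tree networks, described operator by operator. The model is given in Section 3. In Section 4, we compute in polynomial time a schedule with

$$\text{time}\le \mathrm{OPT}(M),\qquad \text{memory}\le(1+\varepsilon)M+n^\delta W .$$

Whenever the memory can hold $n^{\Omega(1)}$ tensors of size $W$, this is an approximation scheme for the memory, with no loss in time. A homogeneous chain already needs a memory of that order to be reversed with constant slowdown [14].

The main difficulty is that an optimal schedule may repeat an operation a very large number of times, and has no stack structure. We replace persistency by a different property: with the extra memory above, every schedule can be made to execute each operation a *constant* number of times, and no operation more often than before.

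Our second contribution, in Section 5, shows that this guarantee has essentially the right form. Neither memory term can be removed. For quasi-polynomial algorithms, the upper and lower bounds place the best additive term at $n^{(\log\log n)^{-1+o(1)}}W$.

These results concern computational complexity. The degree of the polynomial grows quickly with the treewidth, $1/\varepsilon$ and $1/\delta$, and we do not propose an implementation.

## 2 Related Work

Checkpointing was first studied in Automatic Differentiation, where binomial schedules are optimal for homogeneous chains [14]. Multi-level schemes and dynamic programs were later developed for neural networks [10, 15, 4]. The journal version [5] of [4] proves NP-hardness for heterogeneous chains and gives a dynamic program based on a weak form of persistency. There are also dynamic programs for joins of homogeneous chains [7] and for chains with offloading [6].

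For general graphs, Checkmate [18] uses integer programming, and Moccasin [3] uses constraint programming with a cap on the number of recomputations. Rockmate [25] and HiRemate [16] scale further by solving blocks separately. These tools do not come with a polynomial-time guarantee against the unrestricted optimum. On arbitrary graphs, minimizing memory is PSPACE-complete [12]. Without recomputation, it is hard to approximate within any constant under the Small Set Expansion hypothesis [2].

The closest works are those that use treewidth. Kumar, Purohit, Svitkina, Vee and Wang [22] observe that networks have small treewidth. By keeping separators in memory, they obtain schedules of polynomial length that store $O(\log n)$ tensors. This is a worst-case bound on the length, and it does not compare with the optimum of the given instance. Jin, Purohit, Svitkina, Vee and Wang [19] prove that minimizing memory without recomputation is strongly NP-hard on series-parallel graphs, and solve it there for bounded out-degree. Fomin, Koryabkin and Sheludko [11] prove strong NP-hardness at treewidth two for every fixed recomputation cap. They also give an exact algorithm for capped recomputation on bounded treewidth, whose cost depends on the numerical budget.

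We borrow two ideas. Keeping separators in memory is the idea of [22]. The exchange rule of Lemma 2 is Johnson's rule [20], whose use for cumulative costs goes back to [1, 24]. It is closely related to hill–valley segments [23, 21] and to typical sequences [9]. To our knowledge, the bound on recomputation in Theorem 2, the guarantee against unrestricted schedules and the lower bound of Theorem 4 are new.

## 3 Modeling and Problem Formulation

### 3.1 Model for General Computations

An instance has a set $V$ of *tensors*, with sizes $\omega(v)\le W$, and a set of $n$ *operations*. An operation $o$ has:

- disjoint sets of inputs $\mathrm{in}(o)$ and outputs $\mathrm{out}(o)$;
- a time and a memory overhead $\mathrm{ov}(o)$;
- optionally, a *limit* on its number of executions.

All numbers are nonnegative integers. We say that $o$ *touches* the tensors of $V(o)=\mathrm{in}(o)\cup\mathrm{out}(o)$, and we assume that every tensor is touched. A tensor may have several producers, and cycles are allowed. The instance also specifies *initial* tensors $I$ and *target* tensors $T$.

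A *state* is the set $X\subseteq V$ of tensors in memory. A *step* $(o,F)$, with $F\subseteq V(o)$, executes $o$ and then frees $F$. It is executable in $X$ if $\mathrm{in}(o)\subseteq X$. It uses memory $\omega(X\cup\mathrm{out}(o))+\mathrm{ov}(o)$ and leads to the state $(X\cup\mathrm{out}(o))\setminus F$.

A *schedule* is an executable sequence of steps that starts from some $X_0\subseteq I$, ends in a state containing $T$, and respects the limits. Its *time* is the sum of the times of its steps. Its *peak* is the maximum of $\omega(X_0)$ and the memory used by its steps. For $M\ge1$, we write $\mathrm{OPT}(M)$ for the least time of a schedule with peak at most $M$. Allowing deletions at arbitrary moments would change nothing, since a deletion can be moved back to the last step touching the tensor, or into the choice of $X_0$.

A step *changes* a tensor if the tensor belongs to exactly one of the states before and after the step. A schedule is *$R$-bounded* if every tensor is changed at most $R$ times and every step changes some tensor.

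The *treewidth of an instance* is that of the graph on $V$ in which every $V(o)$ is a clique. In Section 4 it is less than a constant $k$. Then $|V(o)|\le k$, so an $R$-bounded schedule executes each operation at most $kR$ times. Logarithms are in base 2.

### 3.2 Difference with Chain Models

To obtain the chain of [4], take the activations $a^\ell$, the tapes $\bar a^\ell$ and the gradients as tensors, and take each variant of a forward or backward step as an operation. Every operation involves two consecutive stages, so the treewidth is at most 5. Every sequence that is valid in [4] is a schedule here, whether it is persistent or not.

Other techniques are expressed by adding operations.

| Technique | Representation |
|---|---|
| Partial taping, alternative kernels | Several operations with overlapping outputs |
| Reversible layer [13] | An operation from the output of the layer to its input |
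| Synchronous offloading | A copy of size 0, with a write operation and a read operation |
| Operation that cannot be replayed | Limit 1 |

Suppose that the forward graph has bounded degree and bounded treewidth. Attach boundedly many tensors to each node, and let the operations of a node touch only its tensors and those of its neighbors. Training graphs with the above options have this form. Replacing each node of each bag by the tensors of its closed neighborhood shows that the instance has bounded treewidth.

Transfers that overlap with computation are not covered by the model.

## 4 Checkpointing Algorithm

This section proves the following result.

**Theorem 1.** *Fix $k$ and $\varepsilon,\delta>0$. There is a polynomial-time algorithm which, given an instance of treewidth less than $k$ and a limit $M$ with $\mathrm{OPT}(M)<\infty$, returns a schedule of time at most $\mathrm{OPT}(M)$ and peak at most $(1+\varepsilon)M+n^\delta W$.*

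*In quasi-polynomial time, $n^\delta$ can be replaced by $n^{O(\log\log\log n/\log\log n)}$.*

We first give tools for reordering a schedule. We use them to bound the number of recomputations, and then the number of times that any part of the computation is interrupted. A dynamic program finally optimizes over schedules with few interruptions. Throughout, $0<\varepsilon\le1$.

### 4.1 Considerations on Reordering

We place the operations at the leaves of a binary tree and identify a node $N$ with the set of operations below it. Let $V_N$ be the set of tensors touched by $N$. The *boundary* $\partial N$ consists of those that are also touched outside $N$. The *interior* is $N^\circ=V_N\setminus\partial N$.

**Lemma 1.** *In polynomial time, the operations can be placed at distinct leaves of a complete binary tree of depth $D=O(\log n)$, so that $|\partial N|\le K:=3k$ for every node $N$. Some leaves may be empty.*

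*Proof.* For fixed $k$, a graph of treewidth less than $k$ has a rooted binary tree decomposition of logarithmic depth with bags of size at most $3k$, and one can be found in polynomial time [8]. Assign each operation $o$ to a bag containing $V(o)$. At each bag, build a balanced binary tree on its operations and join it to the trees built for the child bags. The total depth is $O(\log n)$.

A node created at a bag contains some operations of that bag, together with all operations of some child subtrees. Its boundary therefore lies in that bag. Finally, pad the tree with empty leaves. ∎

By further padding, we may assume that $D\ge2$ and that $D$ is a multiple of any chosen integer $d$.

**Blocks.** Consider an executable sequence divided into *blocks* of consecutive steps. Each block $A$ carries two numbers $\alpha_A$ and $\beta_A$, such that:

- no step of $A$ uses more than $\alpha_A$ above the size of the state in which $A$ starts;
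- $\alpha_A-\beta_A$ is the net growth of the state during $A$.

Both numbers are nonnegative. The *level* of $A$ is the size of its starting state plus $\alpha_A$. The *height* of the sequence is the largest level, and it bounds the memory used by every step. Initially, blocks are single steps with $\alpha$ as small as possible.

Adjacent blocks $A,B$ can be *glued* without changing the height, by setting

$$\alpha_{AB}=\alpha_A+\max(0,\alpha_B-\beta_A),\qquad \beta_{AB}=\beta_B+\max(0,\beta_A-\alpha_B).\tag{1}$$

Two blocks are *independent* if no step of either changes a tensor touched by the other. Adjacent independent blocks can be exchanged. Indeed, each step then finds the tensors that it touches in the same condition as before. Hence it remains executable and makes the same changes, the numbers $\alpha,\beta$ remain valid, and the final state is the same.

The *key* of a block is

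$$\kappa(A)=\begin{cases}(0,\alpha_A)&\text{if }\alpha_A<\beta_A\quad(A\text{ is falling}),\\ (1,-\beta_A)&\text{if }\alpha_A\ge\beta_A\quad(A\text{ is rising}).\end{cases}$$

Keys are ordered lexicographically.

**Lemma 2.** *Let $A$ precede $B$, with $\kappa(B)\le\kappa(A)$.*

*(a) If they are adjacent and independent, exchanging them does not increase the height.*

*(b) If both are independent of all blocks between them, one of them can be moved next to the other, with $A$ still first, without increasing the height.*

*(c) If they are adjacent and $\kappa(A)=\kappa(B)$, then $\kappa(AB)=\kappa(A)$.*

*Proof.* (a) By (1), $\alpha_{AB}=\alpha_A+\alpha_B-\min(\beta_A,\alpha_B)$. We therefore need $\min(\beta_A,\alpha_B)\le\min(\beta_B,\alpha_A)$. If both blocks are falling, then $\alpha_B\le\min(\beta_B,\alpha_A)$. If both are rising, then $\beta_A\le\min(\beta_B,\alpha_A)$. Otherwise $B$ is falling and $A$ is rising, so $\alpha_B<\beta_B$ and $\beta_A\le\alpha_A$.

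(b) Temporarily glue the blocks in between into one block $C$. Either $\kappa(C)\le\kappa(A)$ or $\kappa(B)\le\kappa(C)$. Apply (a) to the corresponding pair.

(c) For falling blocks, $\alpha_B=\alpha_A<\beta_A$, so $\alpha_{AB}=\alpha_A$ and $AB$ is falling. For rising blocks, $\beta_A=\beta_B\le\alpha_B$, so $\beta_{AB}=\beta_B$ and $AB$ is rising. ∎

**Sorting.** Suppose that every block takes all its operations from one member of a family of pairwise disjoint nodes. For a member $N$:

- an *$N$-block* is a block whose operations belong to $N$;
- an *$N$-event* is any block in which some step changes a tensor of $\partial N$;
- an *$N$-window* is a maximal series of consecutive blocks containing no $N$-event.

In an $N$-window, every $N$-block is independent of every block outside $N$, because the tensors that both touch lie in $\partial N$.

We call $N$ *sorted* if the keys of the $N$-blocks strictly increase within each $N$-window. To *sort* $N$, take two successive $N$-blocks $A,B$ of a window with $\kappa(B)\le\kappa(A)$, bring them together by Lemma 2(b), and glue them. Repeat as long as possible. This preserves the order of the steps of $N$ and does not increase the height.

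Work on disjoint nodes $N,N'$ does not interfere. If an $N$-block changes a tensor of $\partial N'$, that tensor also lies in $\partial N$, so the block is an $N$-event. Consequently:

> (∗) Moving or gluing $N$-blocks that are not $N$-events leaves unchanged the subsequence formed by the $N'$-blocks and the $N'$-events.

Given $\eta>0$, call a block *regular* if $\min(\alpha,\beta)$ is a multiple of $\eta$. At height at most $H$, regular blocks have at most $2H/\eta+2$ distinct keys. A sorted node with at most $e$ events and $z$ irregular blocks therefore has at most

$$e+z+(e+1)(2H/\eta+2)\tag{2}$$

blocks.

**Lemma 3.** *All nodes of the family can be made sorted, and all blocks regular, while increasing the height by at most $\eta$. No block is split, and every step changes the same tensors as before.*

*Proof.* Sort the nodes one after another. By (∗), they are then all sorted. In each block, raise $\alpha$ and $\beta$ by the same amount, less than $\eta$, so that the block becomes regular. The height increases by at most $\eta$.

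For each $N$, the keys of the $N$-blocks are still nondecreasing in every $N$-window. Sort all nodes again. Only blocks with equal keys are glued, so all blocks stay regular by Lemma 2(c). ∎

### 4.2 Schedules with Bounded Recomputation

**Theorem 2.** *Let $d$ divide $D$, and put*

$$\Delta=(d\,2^{D/d}+1)KW,\qquad Q=2K+(2K+1)(4d/\varepsilon+2).$$

*Every schedule of peak at most $M$ can be turned into a $2Q^d$-bounded schedule of peak at most $(1+\varepsilon)(M+\Delta)$ that executes no operation more often.*

For constant $d$, the number of executions of an operation is thus independent of $n$, of $M$ and of the sizes. Since no operation is executed more often, the time does not increase, however heterogeneous the operation times are.

Keeping all boundaries in memory would cost too much. The proof first groups the steps of each part into a few uninterrupted visits, and keeps the inner boundaries of a part only while it is being visited.

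*Proof.* Put $\ell=D/d$, $\eta=\varepsilon(M+\Delta)/d$ and $H=2(M+\Delta)$.

To *pin* a tensor $v$ in a series of consecutive steps, consider the steps of the series that touch $v$, and remove $v$ from the freed set of all but the last of them. The series remains executable and ends in the same state. It now changes $v$ at most twice, and its memory grows by at most $\omega(v)$. Other tensors are not affected.

We perform $d$ phases. After $i$ phases, the following will hold for every node $P$ of depth $i\ell$:

> The steps of $P$ are divided into at most $Q^i$ *visits*, each made of consecutive steps of the schedule. In each visit, every tensor of $\partial P$ changes at most twice.

For $i=0$, the whole schedule is one visit of the root, whose boundary is empty.

For the next phase, consider a node $P$ of depth $i\ell$. Let $\mathcal N$ be the family of its $2^\ell$ descendants of depth $(i+1)\ell$, and let

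$$S_P=P^\circ\cap\bigcup_{N\in\mathcal N}\partial N .$$

Treat each visit of $P$ separately. First pin all tensors of $S_P$ in the visit, which costs at most $2^\ell KW$ memory. For $N\in\mathcal N$ we have $\partial N\subseteq S_P\cup\partial P$. With single steps as blocks, the visit therefore contains at most $2K$ events of $N$. Now apply Lemma 3 to the visit and the family $\mathcal N$.

Each visit keeps its first and last states, and the visits treated in a phase are disjoint in time. The whole phase therefore increases the peak by at most $2^\ell KW+\eta$. In particular, heights stay at most $H$ during all $d$ phases. By (2), each $N\in\mathcal N$ has at most $Q$ blocks in each visit of $P$. We take these blocks as the visits of $N$, which proves the invariant for $i+1$.

After the last phase, set $S_P=P^\circ$ for every leaf $P$ and pin these tensors in each visit of $P$. This costs at most $KW$. The peak is now at most $M+\Delta+d\eta=(1+\varepsilon)(M+\Delta)$.

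Given a tensor $v$, take the largest $i\le d$ such that $v$ is interior to a node $P$ of depth $i\ell$. Then $v\in S_P$. Only steps of $P$ touch $v$, so after being pinned it changes at most $2Q^i$ times. Later reorderings and later pinnings preserve this number.

So far, every operation is executed exactly as often as in the original schedule. It remains to delete the steps that change nothing. ∎

### 4.3 Schedules with Few Interruptions

A *run* of an internal node $N$ is a maximal series of consecutive steps of $N$. A run of a leaf is a single step. Theorem 2 works on only $d$ levels of the tree, whereas the dynamic program needs few runs at every level.

Applying Lemma 3 at each level would give $O(D/\varepsilon)$ runs for constant $R$, which is slightly too many for a polynomial algorithm. We save a factor $\log D$ by rounding less often.

**Lemma 4.** *Every $R$-bounded schedule of peak at most $M$ can be reordered so that its peak is at most $(1+\varepsilon)M$ and every node has at most*

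$$r=O\!\left(\frac{KRD}{\varepsilon\log D}\right)$$

*runs.*

*Proof.* Put $E=KR$, $a=\lceil\frac12\log D\rceil$ and $\eta=\varepsilon M/(D/a+1)$. Every node has at most $E$ events, however the steps are grouped into blocks.

We process the tree level by level, from the leaves upwards. After a level has been processed, every block belongs to a node of that level, and all these nodes are sorted. We apply Lemma 3 at the leaves, and again after processing every $a$-th level. Nothing else will increase the height, which therefore stays at most $(1+\varepsilon)M$.

Let $N$ have sorted children $N_1,N_2$, each with at most $z$ irregular blocks. We show how to sort $N$ so that it has at most $2z+2E$ irregular blocks.

Call an $N$-block a *pivot* if it is an event of $N_1$ or of $N_2$. There are at most $2E$ pivots. The events of $N_1$ and $N_2$ cut the sequence into *segments*. Since $\partial N\subseteq\partial N_1\cup\partial N_2$, each segment lies in an $N$-window. Distinct segments of one $N$-window are separated by pivots, because a block outside $N$ that changes a tensor of $V_N$ is an $N$-event.

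Inside a segment, the blocks of each child have increasing keys. They are independent of the blocks of the other child and of those outside $N$. Suppose that two successive $N$-blocks $A,B$ of a segment satisfy $\kappa(B)<\kappa(A)$. They then belong to different children, and Lemma 2(b) and (a) allow us to bring them together and exchange them. This removes one inversion among the $N$-blocks and keeps the order within each child. After finitely many exchanges, the keys of the $N$-blocks are nondecreasing in each segment.

Now mark the pivots and the irregular $N$-blocks, and sort $N$. Mark a glued block if either of its parts is marked. The number of marked blocks never exceeds $2z+2E$.

We claim that an unmarked block always consists of regular blocks of one segment with a common key, and that it has this key. Indeed, when two unmarked blocks $A,B$ are glued, no pivot lies between them, so they come from the same segment and $\kappa(A)\le\kappa(B)$. Gluing requires $\kappa(B)\le\kappa(A)$. The keys are thus equal, and Lemma 2(c) proves the claim. All unmarked blocks are therefore regular, as required.

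We have moved and glued only $N$-blocks that are not $N$-events. By (∗), the other nodes of the level and their children are not disturbed.

Lemma 3 resets $z$ to zero every $a$ levels, so $z\le2^{a+1}E$ at all times. By (2), once $N$ has been processed it has at most

$$E+2^{a+1}E+(E+1)(4M/\eta+2)=O\!\left(E\sqrt D+\frac{ED}{\varepsilon\log D}\right)$$

blocks. These blocks are never split afterwards, so the same bound holds for the final number of runs of an internal node. A leaf has at most $kR$ runs. ∎

### 4.4 Computing the Schedule

**Lemma 5.** *Given $r$ and $M$, suppose that some schedule of peak at most $M$ has at most $r$ runs at every node. One can find a schedule of peak at most $(1+\varepsilon)^2M$ that is at least as fast as all such schedules, in time $(2^KD/\varepsilon)^{O(r)}$ times a polynomial in the input size.*

*Proof.* Put $\gamma=\varepsilon/(2D+2)$ and $\mu=\varepsilon M/2^{D+1}$. Let $\Gamma$ be the set of numbers $\mu(1+\gamma)^i$, for integers $i\ge0$, that do not exceed $(1+\varepsilon)^2M$. Then $|\Gamma|=(D/\varepsilon)^{O(1)}$. We round memory values up to $\Gamma$ and discard a candidate if one of its values is too large. A value $x$ is rounded to at most $(1+\gamma)x+\mu$.

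*Signatures.* A signature of $N$ consists of an integer $0\le p\le r$, sets $X_j^-,X_j^+\subseteq\partial N$ for $1\le j\le p$, and values $h_1,\dots,h_p,m_0,\dots,m_p\in\Gamma$.

A *realization* of the signature consists of $p$ sequences of steps of $N$, called its runs, and sets $Y_0,\dots,Y_p\subseteq N^\circ$, such that:

1. run $j$ is executable from $Y_{j-1}\cup X_j^-$, ends in $Y_j\cup X_j^+$, and uses memory at most $h_j$;
2. $\omega(Y_j)\le m_j$ for every $j$;
3. $Y_0\subseteq I$, $Y_p\supseteq T\cap N^\circ$, and the limits of the operations of $N$ are respected.

For each signature that we generate, we store the fastest realization found.

*Leaves.* We enumerate all choices of at most $r$ single-step runs, together with their states, that are executable and satisfy condition 3. There are $2^{O(kr)}$ choices. Their memory values are rounded up to $\Gamma$.

*Internal nodes.* Let $N$ have children $N_1,N_2$. Put $U=\partial N_1\cup\partial N_2$ and $U^\circ=U\setminus\partial N$. We have the disjoint unions

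$$V_N=N_1^\circ\sqcup N_2^\circ\sqcup U,\qquad N^\circ=N_1^\circ\sqcup N_2^\circ\sqcup U^\circ .$$

For each pair of stored signatures of the children, we enumerate:

- an interleaving of their runs that keeps the order within each child;
- a division of this interleaving into $p\le r$ nonempty consecutive groups;
- sets $X_j^-,X_j^+\subseteq\partial N$ and $Z_0,\dots,Z_p\subseteq U^\circ$, with $Z_0\subseteq I$ and $Z_p\supseteq T\cap U^\circ$.

The *current value* of a child is its value $m_i$, where $i$ is the number of its runs completed so far. We check group $j$ starting from $Z=Z_{j-1}\cup X_j^-$. A run of the child $N_c$ with data $(X^-,X^+,h)$ requires $Z\cap\partial N_c=X^-$. It is charged

$$h+(\text{current value of the other child})+\omega(Z\setminus\partial N_c),\tag{3}$$

and it replaces $Z$ by $(Z\setminus\partial N_c)\cup X^+$. At the end of the group we require $Z=Z_j\cup X_j^+$.

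If all checks succeed, $h_j$ is the largest charge in group $j$, rounded up. The value $m_j$ is the sum of $\omega(Z_j)$ and of the two current values after $j$ groups, rounded up.

*Correctness.* Concatenating the stored runs of the children in each group realizes the new signature. Indeed, between runs the state is the disjoint union of $Z$ and the interior states of the children. A run of $N_c$ touches only $V_{N_c}$, and (3) accounts for all other tensors of $V_N$.

The root has an empty boundary. Concatenating the runs of any of its realizations therefore gives a schedule of peak at most $(1+\varepsilon)^2M$. We return the fastest one.

Conversely, consider a schedule as in the statement, and restrict its states to $V_N$ for each $N$. Each run of an internal node is a concatenation of runs of its children. Tensors of $N^\circ$ do not change between the runs of $N$. The schedule thus determines, at every node, one of the enumerated choices, and this choice passes the checks on sets.

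At distance $t$ from the leaves, a quantity with true value $x\le M$ receives a rounded value of at most

$$(1+\gamma)^{t+1}\bigl(x+(2^{t+1}-1)\mu\bigr)\le(1+\varepsilon)^2M .$$

This follows by induction, since each sum involves one rounded value from each child. None of these signatures is therefore discarded. The checks and the new signature depend only on the signatures of the children, and times add. By induction again, the realization stored at each node is at least as fast as the corresponding part of the given schedule.

Finally, each node has $(2^K|\Gamma|)^{O(r)}$ signatures, and each pair of signatures gives $2^{O(Kr)}$ choices. ∎

**Algorithm 1** (with parameter $d$).

1. Build the tree of Lemma 1 and pad it so that $d$ divides $D$.
2. With accuracy $\varepsilon'=\varepsilon/15$, compute $\Delta$ and $R=2Q^d$ from Theorem 2, and $r$ from Lemma 4.
3. Run the dynamic program of Lemma 5 with accuracy $\varepsilon'$ and memory limit $(1+\varepsilon')^2(M+\Delta)$.

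*Proof of Theorem 1.* Apply Theorem 2 and then Lemma 4 to an optimal schedule. The result has time at most $\mathrm{OPT}(M)$ and satisfies the hypothesis of Lemma 5 in step 3. The output therefore has time at most $\mathrm{OPT}(M)$ and peak at most

$$(1+\varepsilon')^4(M+\Delta)\le(1+\varepsilon)M+2\Delta .$$

For fixed $k$ and $\varepsilon$, we have $(2^KD/\varepsilon')^{O(r)}=2^{O(RD)}=n^{O(R)}$.

Let the depth before padding be at most $c\log n$, and take $d=\lceil2c/\delta\rceil$. Then $R$ is a constant and $\Delta=O(n^{\delta/2})W$. Hence $2\Delta\le n^\delta W$ once $n$ exceeds a constant. Smaller instances are solved by enumeration, since some optimal schedule never repeats a state.

For the second statement, take $d=\lceil\log\log n/\log\log\log n\rceil$. Then $R=2^{O(d\log d)}=(\log n)^{O(1)}$ and $\Delta=n^{O(1/d)}W$. ∎

### 4.5 Back-propagation with Few Live Activations

In residual networks and Transformers, only a few activations are live at any point of the forward phase. The additive term then becomes logarithmic, at the price of a factor 2.

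Call an instance *$k$-narrow* if its treewidth is less than $k$, its overheads are at most $W$, each tensor has at most one producer, and its operations are the following.

- Forward operations $F^1,\dots,F^L$. The operation $F^\ell$ reads some of the activations $a^0,\dots,a^{\ell-1}$ and outputs $a^\ell$, and $I=\{a^0\}$. For every $c$, the set $\Lambda_c$ of activations of index at most $c$ that are read by some $F^\ell$ with $\ell>c$ has at most $k$ elements.
- Backward operations $B^L,\dots,B^1$, which every schedule executes once each and in this order. The operation $B^\ell$ reads no activation outside $V(F^\ell)$. Their outputs and the targets are not activations.

**Theorem 3.** *For fixed $k$ and $\varepsilon$, given a $k$-narrow instance with $\mathrm{OPT}(M)<\infty$, one can find in quasi-polynomial time a schedule of time at most $\mathrm{OPT}(M)$ and peak at most $(2+\varepsilon)M+O(kW\log n)$.*

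*Proof.* By Lemmas 4 and 5, it suffices to show that there is an $O(k\log n)$-bounded schedule of time at most $\mathrm{OPT}(M)$ and peak $2M+O(kW\log n)$.

Take an optimal schedule. *Stage $t$* consists of its forward steps between $B^{t+1}$ and $B^t$, or before $B^L$ if $t=L$. Let $C_t$ be the set of activations computed in the stage, and $S_t$ the set of activations present at its end. Let $S_{L+1}$ be the initial state. Then $S_t$ contains the activations read by $B^t$, and

$$S_t\cup(\text{inputs of the producers of }C_t)\subseteq S_{t+1}\cup C_t.\tag{4}$$

We modify these sets while keeping both properties. First remove from $S_t$ and $C_t$ all activations of index greater than $t$.

Halve $\{1,\dots,L\}$ recursively. Consider a split into a left half $J=(c,c']$ and a right half $J'$. Put $\Pi=\Lambda_c\cup\Lambda_{c'}$ and $U=\{a^\ell:\ell\in J\}\setminus\Pi$. For $t\in J'$, in decreasing order, add $\Pi\cap(S_{t+1}\cup C_t)$ to $S_t$. The set $S_t\cap\Pi$ can now only grow during these stages, and it grows in at most $2k$ of them.

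Take a maximal interval $[t_2,t_1]\subseteq J'$ of stages in which it does not grow, and suppose that $t_2<t_1$. Choose $t^*\in[t_2,t_1+1]$ minimizing $\omega(S_{t^*}\cap U)$. Among the computations of index in $J$ made in this interval, move those of stages $t\ge t^*$ to stage $t_1$, and the others to stage $t_2$. For $t_2<t\le t_1$, replace $S_t\cap U$ by $S_{t^*}\cap U$.

Both properties are preserved. During these stages, only forward operations of $J$ touch $U$. They touch nothing outside $U\cup\Pi$, and the tensors of $\Pi$ that they touch are present throughout the interval. On $U$, condition (4) for the two merged stages follows by applying (4) successively to the stages that were merged. By the choice of $t^*$, the replacement increases no $\omega(S_t)$.

After treating all such intervals, each operation of $J$ occurs in at most $2k+2(2k+1)$ stages of $J'$. No other computation has moved. Treat all splits in this way. Every pair $\ell<t$ is separated by exactly one split, and every index takes part in at most $\lceil\log L\rceil$ splits. Hence each forward operation occurs in $O(k\log n)$ stages, and no more often than originally. Each $\omega(S_t)$ has grown by at most $2kW\lceil\log L\rceil$.

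Execute stage $t$ by computing $C_t$ in increasing order of index. Free an activation outside $S_t$ as soon as no remaining operation of the stage reads it. While $F^\ell$ runs, the activations in memory lie in $S_{t+1}\cup S_t\cup\Lambda_{\ell-1}\cup\{a^\ell\}$. The other tensors are handled as in the original schedule, where they fitted in $M$ together with the original $S_t$. The original $S_{t+1}$ also fitted in $M$. The peak is thus $2M+O(kW\log n)$. Deleting the steps that change nothing completes the proof. ∎

## 5 Lower Bounds

We now show that both memory terms of Theorem 1 are needed. The instances have sizes and times in $\{0,1\}$, no limits and no initial tensors. They do use tensors with several producers.

### 5.1 The Additive Term

The Exponential Time Hypothesis (ETH), together with the sparsification lemma, implies that 3-SAT with $\nu$ variables and $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [17].

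**Theorem 4.** *Assume ETH and let $c\ge1$. No algorithm running in time $2^{O(\log^cn)}$ returns, for all instances of treewidth at most 7 with $\mathrm{OPT}(M)<\infty$, a schedule of time at most $\mathrm{OPT}(M)$ and peak at most $M\cdot n^{1/(3c\log\log n)}$.*

The bound is multiplicative, and $W=1$. It thus excludes an additive term $n^{o(1/\log\log n)}W$ even if $1+\varepsilon$ is replaced by any polylogarithmic factor.

*Proof.* Take a formula with $\nu=2^d$ variables and as many clauses, padding it if necessary. Let $A$ be an integer to be chosen later, and put $b=\nu A$.

*The verifier $G_0$.* It has tensors $x_{j,\sigma}$ of size 1 and $t_{i,j,\tau}$ of size 0, for $1\le i,j\le\nu$ and $\sigma,\tau\in\{0,1\}$. For each $j$, the tensors $t_{\nu,j,0}$ and $t_{\nu,j,1}$ are identified and form a target.

The *cell* $(i,j)$ has an operation of time 1 for each pair $(\tau,\sigma)$, with $\sigma=0$ if $j=1$. This operation reads $t_{i-1,j,\tau}$ if $i>1$, and $x_{j-1,\sigma}$ if $j>1$. It outputs $t_{i,j,\tau}$ and $x_{j,\sigma'}$. Here $\sigma'=1$ exactly when $\sigma=1$ or the value $\tau$ of variable $j$ satisfies clause $i$. The *result* of $G_0$ is $x_{\nu,1}$.

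*The instance $G_h$, for $h\ge1$.* Take $b$ disjoint copies of $G_{h-1}$, with results $y_1,\dots,y_b$. Add tensors $z_1,\dots,z_{2b}$ of size 1. An operation of time 0 produces $z_s$ from $y_{\min(s,\,2b+1-s)}$ and, if $s>1$, from $z_{s-1}$. The result of $G_h$ is $z_{2b}$.

Our instance is $G_d$, with its result as an additional target.

*Treewidth.* In a verifier, give cell $(i,j)$ the bag of the at most eight tensors that its operations touch, adding $x_{j-1,0},x_{j-1,1},x_{j,0},x_{j,1}$ where they exist. Arrange these bags in a path, column by column. Each has at most eight tensors. In $G_h$, use the path of bags $\{z_{s-1},z_s,z_{2b-s},z_{2b+1-s},y_s\}$ for $1\le s\le b$, omitting $z_0$. Attach bag $s$ to a bag of copy $s$ containing $y_s$. The treewidth is at most 7.

*Minimum time.* To produce the targets, every cell of every verifier must be executed. Every schedule thus has time at least $T_0=b^d\nu^2$. In a schedule of time $T_0$, each cell is executed exactly once. The cells of a column $j$ then run in the order $i=1,\dots,\nu$, and all use the same value $\tau_j$.

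*Satisfiable formulas.* Produce the result of $G_h$ as follows. For $s=1,\dots,2b$, produce the required $y$ recursively, compute $z_s$, and free the inputs of that operation. Each verifier is called $2^d=\nu$ times. On its $i$-th call it executes row $i$ according to a fixed satisfying assignment, frees each $x$ once it has been read, and obtains $x_{\nu,1}$.

A verifier uses memory 2, and each level of the recursion adds 1. For $M=d+2$ we therefore have $\mathrm{OPT}(M)=T_0$.

*Converse.* Suppose that a schedule has time $T_0$ and peak at most $A$. We claim that, for $h=d,\dots,0$, there are a copy $G$ of $G_h$ and a division of the schedule into $2^{d-h}$ intervals such that:

> No unit tensor of $G$ is present at the start of any interval, and the result of $G$ is produced in every interval.

This is clear for $h=d$. Assume it for some $h\ge1$. Going backwards from the production of $z_{2b}$, we find productions of $z_1,\dots,z_{2b}$, in this order, inside each interval. Cut the interval just after this production of $z_b$. Every $y_s$ is read in both halves.

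The states at the at most $\nu/2$ new cuts contain at most $\nu A/2<b$ unit tensors in total. One of the $b$ copies of $G_{h-1}$ therefore has no unit tensor present at any of these cuts. Its result is absent at the start of each half and is read in that half, so it is produced there. This proves the claim.

For $h=0$ we obtain a verifier and $\nu$ intervals. Going backwards from the production of $x_{\nu,1}$, we find in each interval an execution from every column, with matching values of $\sigma$. A column is executed only $\nu$ times, so the executions in interval $i$ are those of row $i$. Along this row, $\sigma$ goes from 0 to 1. Hence $(\tau_1,\dots,\tau_\nu)$ satisfies clause $i$ for every $i$, and the formula is satisfiable.

*Parameters.* Put $\theta=1/(2c)$ and $A=2^{\lceil\nu^\theta\rceil}$. Since $b^d\le n\le8\nu^2b^d$, we have $\log n=(1+o(1))\,d\nu^\theta$ and $\log\log n=(\theta+o(1))\,d$. Thus

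$$A=n^{(\theta+o(1))/\log\log n}\ge M\cdot n^{1/(3c\log\log n)}$$

for large $\nu$. An algorithm as in the statement would return a schedule of time $T_0$ and peak at most $A$ exactly when the formula is satisfiable. It would take time $2^{O(\sqrt\nu\log^c\nu)}=2^{o(\nu)}$, which contradicts ETH. ∎

### 5.2 The Multiplicative Term

**Theorem 5.** *For every $0<\delta<1$, it is NP-hard to find a schedule of time at most $\mathrm{OPT}(M)$ and peak at most $M+n^{1-\delta}W$, even on instances of treewidth at most 10.*

*Proof.* Take a formula with $\nu$ variables and $\nu$ clauses, each clause on three distinct variables. Put $\lambda=\nu(\nu+1)+3$ and $M_0=2\nu\lambda$. Let $M=sM_0$, where the integer $s$ is chosen below.

A *thread* follows a nonnegative walk that starts at 0 and has moves $+1$, $-1$ or $0$. It has one operation of time 1 per move, and successive operations are linked by tensors of size 0. An upward move produces a new unit tensor. A downward move reads the most recent unit tensor not yet read. We state altitudes in multiples of $s$.

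- The *clock* is a thread which, for $j=1,\dots,\nu$, climbs to its $j$-th summit $M_0-\nu j-2$ and descends to $j\lambda$. Its last operation outputs a tensor $z$ of size 0. Its unread unit tensors are targets.
- Each value of each variable $i$ has a thread. For $j=1,\dots,\nu$, it climbs to its $j$-th summit $M_0-j\lambda+1$ and descends to $j+e_j$. Here $e_j=1$ if the value falsifies a literal of clause $j$, and $e_j=0$ otherwise. The thread then reads $z$ in a flat move, descends to 0, and outputs a target $y_i$ of size 0.

We pad the two threads of a variable to equal length with flat moves.

In a thread, the graph with operations as vertices and tensors as edges is a path with noncrossing chords. It has treewidth at most 2 and degree at most 3. Replace each operation in a bag by its at most three tensors, and add $z$ and $y_i$ to the bags. Joining these decompositions gives treewidth at most 10.

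Every schedule executes the whole clock and at least one whole thread per variable. Let $T_0$ be the resulting lower bound on the time. A schedule of time $T_0$ executes these operations once each and nothing else, so it selects an assignment. Each executed thread then holds at least its current altitude in memory.

Suppose that the formula is satisfiable, and select a satisfying assignment. For $j=1,\dots,\nu$, move the selected threads one at a time over their $j$-th summits and down to the next valley, and then do the same with the clock. Free each unit tensor once it is read. In multiples of $s$, the memory at the summit of a variable is at most

$$(M_0-j\lambda+1)+(j-1)\lambda+\nu(\nu+1)\le M_0 .$$

At the summit of the clock it is at most $(M_0-\nu j-2)+\nu j+2=M_0$, since at most two literals of clause $j$ are false. Finish with the final descents. Hence $\mathrm{OPT}(M)=T_0$.

Suppose that the formula is unsatisfiable, and take a schedule of time $T_0$. Its assignment falsifies some clause $j$. Consider the moment when the clock reaches its $j$-th summit.

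If a selected thread has not yet reached its own $j$-th summit, it does so later, when the clock has altitude at least $j\lambda$. The total altitude is then at least $M_0+1$. Otherwise, every selected thread has altitude at least $j+e_j$, because its later valleys are no lower and $z$ is not yet available. The total is then at least $(M_0-\nu j-2)+\nu j+3=M_0+1$. In both cases the peak is at least $M+s$.

Finally, $n\le qs$ for an integer $q\ge2$ that is polynomial in $\nu$. Taking $s=q^{\lceil1/\delta\rceil}$ gives an instance of polynomial size with $s>n^{1-\delta}$. ∎

## 6 Conclusion

On computations of bounded treewidth, the time of the best unrestricted checkpointing schedule can be reached in polynomial time with memory $(1+\varepsilon)M+n^\delta W$. The reason is that, with this much memory, a constant number of executions of each operation always suffices. Both memory terms are necessary under standard hypotheses.

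Three questions remain open. Our lower bounds use tensors with several producers, and we do not know whether the additive term is needed when every tensor has only one. We also do not know whether the factor 2 in Theorem 3 can be removed. Finally, it would be useful to extend the guarantee to transfers that overlap with computation, as in [6].

## References

[1] H. Abdel-Wahab, T. Kameda. Scheduling to minimize maximum cumulative cost subject to series-parallel precedence constraints. *Operations Research* 26, 1978.

[2] P. Austrin, T. Pitassi, Y. Wu. Inapproximability of treewidth, one-shot pebbling, and related layout problems. arXiv:1109.4910, 2011.

[3] B. Bartan et al. Moccasin: efficient tensor rematerialization for neural networks. ICML 2023.

[4] O. Beaumont, L. Eyraud-Dubois, J. Herrmann, A. Joly, A. Shilova. Optimal checkpointing for heterogeneous chains: how to train deep neural networks with limited memory. arXiv:1911.13214, 2019.

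[5] O. Beaumont, L. Eyraud-Dubois, J. Herrmann, A. Joly, A. Shilova. Optimal re-materialization strategies for heterogeneous chains. *ACM Trans. Math. Software*, 2024.

[6] O. Beaumont, L. Eyraud-Dubois, A. Shilova. Efficient combination of rematerialization and offloading for training DNNs. NeurIPS 2021.

[7] O. Beaumont, J. Herrmann, G. Pallez, A. Shilova. Optimal memory-aware backpropagation of deep join networks. *Phil. Trans. R. Soc. A* 378, 2020.

[8] H. Bodlaender, T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.* 27, 1998.

[9] H. Bodlaender, T. Kloks. Efficient and constructive algorithms for the pathwidth and treewidth of graphs. *J. Algorithms* 21, 1996.

[10] T. Chen, B. Xu, C. Zhang, C. Guestrin. Training deep nets with sublinear memory cost. arXiv:1604.06174, 2016.

[11] I. Fomin, I. Koryabkin, B. Sheludko. Peak-memory schedules you can trust: exact realization, certified optimality, and the limits of recomputation for inference. arXiv:2610.23328, 2026.

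[12] J. Gilbert, T. Lengauer, R. Tarjan. The pebbling problem is complete in polynomial space. *SIAM J. Comput.* 9, 1980.

[13] A. Gomez, M. Ren, R. Urtasun, R. Grosse. The reversible residual network: backpropagation without storing activations. NeurIPS 2017.

[14] A. Griewank, A. Walther. Algorithm 799: Revolve. *ACM Trans. Math. Software* 26, 2000.

[15] A. Gruslys, R. Munos, I. Danihelka, M. Lanctot, A. Graves. Memory-efficient backpropagation through time. NeurIPS 2016.

[16] J. Gusak, X. Zhao, T. Le Hellard, Z. Li, L. Eyraud-Dubois, O. Beaumont. HiRemate: hierarchical approach for efficient re-materialization of neural networks. ICML 2025.

[17] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[18] P. Jain et al. Checkmate: breaking the memory wall with optimal tensor rematerialization. MLSys 2020.

[19] C. Jin, M. Purohit, Z. Svitkina, E. Vee, J. Wang. New tools for peak memory scheduling. arXiv:2312.13526, 2023.

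[20] S. Johnson. Optimal two- and three-stage production schedules with setup times included. *Naval Res. Logist. Quart.* 1, 1954.

[21] E. Kayaaslan, T. Lambert, L. Marchal, B. Uçar. Scheduling series-parallel task graphs to minimize peak memory. *Theoret. Comput. Sci.* 707, 2018.

[22] R. Kumar, M. Purohit, Z. Svitkina, E. Vee, J. Wang. Efficient rematerialization for deep networks. NeurIPS 2019.

[23] J. Liu. An application of generalized tree pebbling to sparse matrix factorization. *SIAM J. Algebraic Discrete Methods* 8, 1987.

[24] C. Monma, J. Sidney. Sequencing with series-parallel precedence constraints. *Math. Oper. Res.* 4, 1979.

[25] X. Zhao, T. Le Hellard, L. Eyraud-Dubois, J. Gusak, O. Beaumont. Rockmate: an efficient, fast, automatic and generic tool for re-materialization in PyTorch. ICML 2023.
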